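\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,geometry,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\D}{\mathcal D}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Ob}{\mathscr O}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Control of Open Quantum Systems with Unlimited Time:\\ Computable under Complete Control, Undecidable with One Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How large can an observable of an $N$-level open quantum system be made by coherent control, if time and field strength are unlimited? The optimum is a supremum over controls of unbounded duration, so it is not clear that it can be computed at all. We prove that it can, for every Lindblad dissipator, under complete control. This means that the control Hamiltonians by themselves generate $\su(N)$, as almost every pair does. Controls of duration at most $T$ then come within $CT^{-c}$ of the optimum, where $c>0$ depends only on $N$, and $C$ only on the dissipator. For fixed $N$, a classical algorithm finds a globally $\epsilon$-optimal pulse sequence in time polynomial in $1/\epsilon$ and in the numerators and denominators of the input.

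Three further results mark the limits of this theorem. The power law is unavoidable: for every $N\ge4$, some completely controlled system needs time $\Omega(\epsilon^{-(N-3)})$. When $N$ is part of the input, approximating the optimum within $1/N$ is NP-hard. Finally, ordinary controllability cannot replace complete control. For one fixed controllable system with a drift and a single field, it is undecidable from the dissipator whether the optimum equals $1$ or is at most $3/5$.
\end{abstract}

\section{Introduction}
A basic aim of quantum control is to find the best result that a given device allows. For a controllable closed system and unlimited time, this is an eigenvalue calculation. An environment changes the question. Dissipation can remove entropy as well as add it, and a controller can exploit this through long sequences of operations, as in laser cooling and algorithmic cooling \cite{STK,SMW}. We study the controlled Lindblad equation on $\mathbb C^N$,
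\begin{equation}\label{eq:L}
\dot\rho=-i\Big[H_0+\sum_{\beta=1}^{n_{\mathrm c}}u_\beta(t)\mu_\beta,\rho\Big]+\D(\rho),\qquad
\D(\rho)=\sum_l\Big(L_l\rho L_l^\dagger-\tfrac12\{L_l^\dagger L_l,\rho\}\Big),
\end{equation}
with $\rho(0)=\rho_0$ and $\|H_0\|\le1$. He, Li, Li, Li, Wang and Wang \cite{He} gave a quantum algorithm that finds stationary points of $\tr(\Ob\rho(T))-\alpha\|\bm u\|_2^2$ for a prescribed $T$. A stationary point need not be optimal, and a larger $T$ might do much better. We ask for the global optimum over all durations, without the penalty. For an observable $0\le\Ob\le I$, let
\begin{equation}
V_T:=\sup\{\tr(\Ob\rho(t)):0\le t\le T\},\qquad V_\infty:=\sup_{T>0}V_T .
\end{equation}
The first supremum is over piecewise constant controls of any amplitude.

Trying more and more controls approximates $V_\infty$ from below. The difficulty is to know when to stop, because a long cycle with a tiny gain can be repeated indefinitely. This effect makes the value of a probabilistic automaton uncomputable \cite{MHC}.

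We say that control is \emph{complete} if the Lie algebra generated by $i\mu_1,\dots,i\mu_{n_{\mathrm c}}$ contains $\su(N)$. For $n_{\mathrm c}\ge2$ this holds for almost every choice of control operators \cite{Lloyd}. The Hamiltonian part is \emph{controllable} if the same holds once $iH_0$ is added to the generators. A matrix has \emph{height} at most $q$ if its entries have modulus at most $q$ and are Gaussian rationals with a common denominator at most $q$. For this purpose $\D$ is regarded as an $N^2\times N^2$ matrix.

\paragraph*{Main contributions}
Under complete control, a polynomial amount of time always suffices. No mixing, detailed balance or genericity is assumed of the dissipator.

\begin{theorem}[main theorem]\label{thm:main}
There are positive numbers $c_N,b_N$, computable from $N$, such that the following hold under complete control.
\begin{itemize}
\item For every $\D$ there is $C$ such that, for all $\rho_0$, all $0\le\Ob\le I$ and all $T>0$,
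\[
V_\infty-V_T\le C\,T^{-c_N}.
\]
If $\D$ has height at most $q$, one can take $C=(2q)^{b_N}$.
\item Given $\epsilon\in(0,1)$ and $\D,\rho_0,\Ob$ of height at most $q$, a deterministic classical algorithm computes $V_\infty$ within $\epsilon$ in time $(2q/\epsilon)^{O_N(1)}$. It also outputs unitary pulses and waiting times that achieve at least $V_\infty-\epsilon$.
\end{itemize}
\end{theorem}

Relaxation under a constant control is exponential, so one might expect $V_T$ to converge exponentially. This is false, and the exponent $c_N$ must tend to zero.

\begin{theorem}\label{thm:slow}
For every $N\ge4$ there is a dissipator with the following property. Under complete control, with $\rho_0=I/N$ and $\Ob$ a rank-one projector, $V_\infty=1/2$. For $0<\epsilon\le4^{-N}/3$, every control that achieves $1/2-\epsilon$ has duration at least $\frac16(3\cdot4^N\epsilon)^{-(N-3)}$.
\end{theorem}

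The running time cannot be made polynomial in $N$ as well, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:np}
Under complete control, with $\rho_0=I/N$, $\Ob$ a rank-one projector and $\D$ given explicitly, approximating $V_\infty$ within $1/N$ is NP-hard.
\end{theorem}

Without complete control there is in general no algorithm, even in a fixed dimension.

\begin{theorem}\label{thm:undec}
There exist $N$, a controllable pair $(H_0,\mu)$ with $n_{\mathrm c}=1$, a state $\rho_0$ and a projector $\Ob$, all fixed, such that no algorithm distinguishes the rational dissipators with $V_\infty=1$ from those with $V_\infty\le3/5$.
\end{theorem}

\paragraph*{Techniques}
\begin{itemize}
\item In Section~\ref{sec:time} we charge a price $\gamma$ per unit time and show that an optimal control pays at most $\gamma^{c_N}$ in total. The eigenvalues of $\rho$ evolve as the distribution of a controlled Markov chain. Complete control forces this distribution and its costate to be sorted in the same order. This gives a finite budget for transitions between states of different value. A semialgebraic error bound then shows that transitions within the budget cannot pay for a long wait.
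\item In Section~\ref{sec:slow} we construct a three-level refrigerator in which cooling one eigenvalue disturbs the next. The repairs are nested, and each layer costs a factor of order $1/\epsilon$.
\item In Section~\ref{sec:hard} we encode the clique problem and a probabilistic automaton. For Theorem~\ref{thm:undec} the main point is to add a drift that makes the system controllable, yet cannot help the controller much over any length of time.
\end{itemize}

\paragraph*{Related work}
Quantum algorithms for stationary controls appear in \cite{LW,He}. Open-system landscapes have no traps when all Kraus maps are available \cite{Wu}, but that requires control of the environment. Semidefinite relaxations certify bounds for given durations \cite{NG}.

The reduction of complete control to the motion of eigenvalues is due to earlier work \cite{STK,Yuan,MEDS}. It has given optimal cooling protocols for particular models \cite{STK} and a characterization of the dissipators that allow cooling to a pure state \cite{MEDS}. We know of no earlier algorithm for $V_\infty$, or rate for $V_T$, that covers every dissipator. If all controls forget the initial state at a common rate, one can simply discard the distant past; see \cite{CLSZ} for a classical analogue. That assumption fails, for example, when part of the system is noiseless.

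Undecidability is known for controls drawn from a finite menu \cite{WCP,BP}. In \eqref{eq:L} the controller has a continuum of choices. Our reduction starts from \cite{BC} and uses the amplification gadget of Gimbert and Oualhadj \cite{GO}. Two further ideas have clear precedents. Bewley and Kohlberg \cite{BK} used real algebraic geometry to study vanishing discount factors. Martingale bounds on the flow between parts of an inhomogeneous chain underlie the decomposition--separation theorem \cite{Sonin}.

\paragraph*{Open questions}
\begin{itemize}
\item What is the best exponent? Our $c_N$ is far below the upper limit $1/(N-3)$.
\item For fixed $N$, can $V_\infty$ be approximated in time polynomial in $\log q$ and $1/\epsilon$?
\item Corollary~\ref{cor:mix} treats the convex hull of the reachable set. Does the reachable set itself converge at a polynomial rate? This concerns the target-state objective raised in \cite{He}.
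\end{itemize}

\section{Preliminaries}
\subsection{Notations}
We write $[N]=\{1,\dots,N\}$ and assume $N\ge2$. Real vectors are bold. The symbol $\|\cdot\|_1$ denotes the $\ell_1$ norm, the trace norm or the induced trace norm, and $O_N(\cdot)$ hides constants computable from $N$. In a rate matrix $Q$, the entry $Q_{ij}\ge0$ with $i\ne j$ is the rate from $j$ to $i$, and columns sum to zero. For a set $E$ of pairs $(i,j)$ with $i\ne j$, let $Q[E]=\sum_{(i,j)\in E}Q_{ij}$. By the dissipator \emph{with rates $w_{xy}$} we mean the one with jump operators $\sqrt{w_{xy}}\,|x\rangle\langle y|$.

In Sections~\ref{sec:tools}, \ref{sec:time} and \ref{sec:main} we rescale time so that $\|\D\|_1\le1$. For height $q$, dividing \eqref{eq:L} by $N^4q$ does this and changes the height only polynomially.

\subsection{Algorithmic tools}\label{sec:tools}
\subsubsection{Reduction to eigenvalues}
For a unitary $U$ with columns $\psi_1,\dots,\psi_N$, set
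\[
Q(U)_{ij}=\langle\psi_i|\,\D(|\psi_j\rangle\langle\psi_j|)\,|\psi_i\rangle .
\]
This is a rate matrix with $\sum_i|Q_{ij}|\le1$. Let $\Q$ be the convex hull of all $Q(U)$. It is compact and invariant under conjugation by permutation matrices.

A \emph{strategy} consists of a duration $T\ge0$, a measurable map $Q:[0,T]\to\Q$, an ordering $\bm p(0)$ of the eigenvalues of $\rho_0$, and an ordering $\bm o$ of those of $\Ob$. Its \emph{payoff} is $\ip{\bm o}{\bm p(T)}$, where $\dot{\bm p}=Q(t)\bm p$. The next lemma is essentially known \cite{STK,MEDS}. We include a proof because our algorithm uses its construction.

\begin{lemma}\label{lem:red}
Along a solution of \eqref{eq:L}, the eigenvalues in nonincreasing order satisfy $\dot{\bm p}=Q(U(t))\bm p$ almost everywhere, where $U(t)$ diagonalizes $\rho(t)$. Under complete control, $V_T$ is the supremum of the payoffs of strategies of duration at most $T$.
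\end{lemma}
\begin{proof}
The state is piecewise analytic, so it has a piecewise analytic eigendecomposition by Rellich's theorem \cite{Kato}. We have $\dot p_i=\langle\psi_i|\dot\rho|\psi_i\rangle$, to which the commutator contributes nothing. Also $\tr(\Ob\rho)\le\ip{\bm o}{\bm p}$ when both vectors are sorted. This proves the first claim and one inequality in the second.

Conversely, divide a strategy into steps of length $h\le1$. The propagator of a step is $I+h\bar Q+O(h^2)$, where $\bar Q\in\Q$ is the average over the step. The matrices $I+h\bar Q$ are stochastic, so errors add. The resulting payoff is affine in each $\bar Q$. We may therefore replace each in turn by some $Q(U)$ without lowering it.

Let $Z=\diag(e^{2\pi ij/N})_{j\in[N]}$. For $k=1,\dots,N$, apply $UZ^k$, evolve with $\bm u=0$ for time $h/N$, and undo $UZ^k$. Averaging over the powers of $Z$ deletes off-diagonal entries. Hence this sequence maps $\diag(\bm p)$ to $\diag(\bm p+hQ(U)\bm p)+O(h^2)$. Add a first pulse that diagonalizes $\rho_0$ and a last one that rotates to the eigenbasis of $\Ob$. The result is at least the original payoff minus $O(hT)$. Under complete control every unitary is, up to phase, a finite product of factors $e^{-is\mu_\beta}$. Each factor is a limit of arbitrarily short controls.
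\end{proof}

\subsubsection{An error bound for slow transitions}
The next lemma turns a small gain per unit time into a small gain per transition, however slow the transitions are.

\begin{lemma}\label{lem:err}
There are an integer $d\ge1$, computable from $N$, and a number $\Lambda=\Lambda(\D)\ge2^{10N}$ with the following property. For all $0<\delta\le1/\Lambda$, all sets $E$ of off-diagonal pairs and all $a\in[-1,1]^E$,
\begin{equation}\label{eq:err}
\max_{Q\in\Q}\sum_Ea_{ij}Q_{ij}<\delta^d\quad\Longrightarrow\quad\sum_Ea_{ij}Q_{ij}\le\delta\,Q[E]\ \text{ for every }Q\in\Q .
\end{equation}
If $\D$ has height at most $q$, then $\Lambda\le(2q)^{O_N(1)}$.
\end{lemma}
\begin{proof}
Let $\eta(\D,\delta)$ be the infimum of $\max_Q\sum_Ea_{ij}Q_{ij}$ over all $(E,a)$ for which the right side of \eqref{eq:err} fails, truncated at $1$. We claim that $\eta>0$. Otherwise there are a fixed $E$ and failing vectors $a^{(n)}\to a$ such that $\sum_Ea_{ij}Q_{ij}\le0$ on $\Q$. Then $\sum_Ea^{(n)}_{ij}Q_{ij}\le\|a^{(n)}-a\|_\infty Q[E]$, so $a^{(n)}$ does not fail for large $n$.

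By Carath\'eodory's theorem, the graph of $\eta$ is defined by a first-order formula over the reals that depends only on $N$. Quantifier elimination \cite{BPR} computes finitely many integer polynomials $P(\D,\delta,y)$ whose signs describe this graph. Let $d_0\ge1$ bound their degrees. For given $(\D,\delta)$, the number $\eta$ is a root of one of them that is not identically zero in $y$. Otherwise all signs would be constant near $y=\eta$, and the graph would contain a vertical segment.

Fix $\D$. Choose $M\ge1$ so that all nonzero coefficients of the polynomials $P(\D,\cdot,\cdot)$ have modulus in $[1/M,M]$. For $\delta\le1/(4d_0M^2)$, the coefficient of each power of $y$ is either zero or has modulus in $[\delta^{d_0}/(2M),2M]$. Comparing the lowest nonzero term with the others shows that every root in $(0,1]$ is at least $\delta^{d_0}/(4d_0M^2)\ge\delta^{d_0+1}$. Take $d=d_0+1$ and $\Lambda=\max\{4d_0M^2,2^{10N}\}$. For height $q$, clearing denominators gives $M\le(2q)^{O_N(1)}$.
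\end{proof}

\section{Bounding the Duration of Optimal Controls}\label{sec:time}
For $\gamma>0$, let $W(\gamma)$ be the maximum over strategies of the payoff minus $\gamma T$. Only durations $T\le1/\gamma$ matter. The maximum is attained, because $\Q$ is compact and convex and weak-$*$ convergence of $Q(\cdot)$ implies uniform convergence of $\bm p(\cdot)$. We call a maximizer \emph{$\gamma$-optimal}.

\begin{theorem}\label{thm:time}
Let $K=63(d+1)$ and $c=K^{-2N}$. If $\gamma^c\le1/\Lambda$, then the duration $T$ of every $\gamma$-optimal strategy satisfies $\gamma T\le\gamma^c$.
\end{theorem}

\subsection{High-level overview}
The costate $v_j(t)$ is the expected payoff from state $j$ at time $t$. Lemma~\ref{lem:opt} shows that $\bm p$ and $\bm v$ can be sorted together. The large gaps of $\bm v$ then divide the states into consecutive blocks. Lemma~\ref{lem:budget} bounds the integrated rate between blocks. A variance argument does this for transitions out of likely states. Unlikely states are the real obstacle, and for them we use permutation symmetry a second time. Lemma~\ref{lem:window} shows that a period with integrated rate $\beta$ between blocks gains much less than $\beta$. An optimal strategy can therefore spend little time in such a period. Adding over periods proves the theorem.

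\subsection{Detailed analysis}
\paragraph*{Optimality conditions}
Fix a $\gamma$-optimal strategy. Let $X_t$ be the Markov chain with rates $Q(t)$ and law $\bm p(t)$. Define $\bm v$ by $\dot{\bm v}=-Q^{\mathsf T}\bm v$ and $\bm v(T)=\bm o$. Then $0\le v_j\le1$, the process $v_{X_t}(t)$ is a martingale, and $\ip{\bm v(t)}{\bm p(t)}$ equals the payoff for all $t$. Differentiation gives, for every $C^1$ function $\phi$,
\begin{equation}\label{eq:ito}
\frac{d}{dt}\sum_jp_j\phi(v_j)=\sum_{i\ne j}Q_{ij}p_j\big[\phi(v_i)-\phi(v_j)-\phi'(v_j)(v_i-v_j)\big].
\end{equation}
In particular, $\Sigma(t):=\sum_jp_jv_j^2\in[0,1]$ satisfies
\begin{equation}\label{eq:var}
\dot\Sigma=\sum_{i\ne j}Q_{ij}p_j(v_i-v_j)^2,\qquad
\mathbb E\big(v_{X_{t_2}}(t_2)-v_{X_{t_1}}(t_1)\big)^2=\Sigma(t_2)-\Sigma(t_1)\quad(t_1\le t_2).
\end{equation}

\begin{lemma}\label{lem:opt}
Without changing the duration, we may assume that the entries of $\bm p(t)$ and of $\bm v(t)$ are in nonincreasing order for every $t$. Moreover,
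\begin{align}
\gamma(t_2-t_1)&\le\ip{\bm v(t_2)}{\bm p(t_2)-\bm p(t_1)}&&\text{for all }t_1\le t_2,\label{eq:delete}\\
\sum_{i\ne j}Q'_{ij}\,p_j(t)\big(v_i(t)-v_j(t)\big)&\le\gamma&&\text{for all }t\text{ and all }Q'\in\Q.\label{eq:insert}
\end{align}
\end{lemma}
\begin{proof}
Relabeling the states on $[0,t]$ by a permutation $\pi$ gives a strategy with payoff $\ip{\bm v(t)}{\pi\bm p(t)}$. By optimality, $(p_i-p_j)(v_i-v_j)\ge0$ for all $i,j$. So some permutation sorts both vectors. Let $\pi(t)$ be the first such permutation in a fixed list; it is measurable in $t$. The sorted vectors are Lipschitz in $t$, and two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Hence the sorted vectors solve the same two differential equations with rates $\pi(t)Q(t)\pi(t)^{-1}\in\Q$. This is a strategy with the same payoff and duration.

Deleting the interval $[t_1,t_2]$ cannot improve the objective, which gives \eqref{eq:delete}. Neither can inserting $Q'$ at time $t$ for a duration $h$. Letting $h\to0$ gives \eqref{eq:insert}.
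\end{proof}

\paragraph*{A budget for crossings}
From now on $\theta\le1/\Lambda$. The numerical inequalities between parameters below all follow from $\theta\le2^{-10N}$. For $k\in[N-1]$, \emph{cut $k$} separates $[k]$ from its complement. Its crossing rates are
\[
R_k^{\mathrm{out}}=\sum_{j\le k<i}Q_{ij},\qquad R_k^{\mathrm{in}}=\sum_{i\le k<j}Q_{ij},\qquad R_k=R_k^{\mathrm{out}}+R_k^{\mathrm{in}} .
\]
These rates are not weighted by probabilities.

\begin{lemma}\label{lem:budget}
Let $t_1\le t_2$. Suppose that $p_{k+1}(t_2)\ge\theta$, that $v_k(t_2)-v_{k+1}(t_2)\ge\theta$, and that $\Sigma(t_2)-\Sigma(t_1)\le\theta^6$. Then $\int_{t_1}^{t_2}R_k\,dt\le1/\theta$.
\end{lemma}
\begin{proof}
Let $x$ be the midpoint of $v_k(t_2)$ and $v_{k+1}(t_2)$. Every entry of $\bm v(t_2)$ is at distance at least $\theta/2$ from $x$. By \eqref{eq:var}, if $t\in[t_1,t_2]$ and $|v_j(t)-x|\le\theta/4$, then $p_j(t)\le16\theta^4$.

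Put $y(t)=\sum_{j>k}p_j(t)$. Let $[t',t_2]$ be the longest final part of $[t_1,t_2]$ on which $y\ge\theta/2$. There $p_k\ge p_{k+1}\ge\theta/(2N)>16\theta^4$. By continuity, $v_k>x+\theta/4$ and $v_{k+1}<x-\theta/4$ throughout it. The first identity in \eqref{eq:var} now bounds the total probability flow across the cut, in both directions, by $4\theta^4$. Thus $y(t')\ge\theta-4\theta^4>\theta/2$, and so $t'=t_1$. Every state in $[k]$ has probability at least $\theta/(2N)$, which gives
\[
\int_{t_1}^{t_2}R_k^{\mathrm{out}}\,dt\le\zeta:=8N\theta^3 .
\]

It remains to bound $J=\int_{t_1}^{t_2}R_k^{\mathrm{in}}dt$. On $[t_1,t_2]$, replace $Q(t)$ by its average over all permutations of $\{k+1,\dots,N\}$. This average lies in $\Q$. Let $\tilde{\bm v}$ be the new costate at time $t_1$.

Rates inside $[k]$ and total exit rates from its states are unchanged. A chain in $[k]$ leaves it with probability at most $\zeta$. Hence $\tilde v_j\ge v_j(t_1)-\zeta$ for $j\le k$. Every state outside $[k]$ now enters $[k]$ at rate $R_k^{\mathrm{in}}/(N-k)$. Hence, for $j>k$,
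\[
\tilde v_j\ge v_k(t_2)-e^{-J/N}-\zeta\ge v_j(t_1)+\tfrac34\theta-e^{-J/N}-\zeta .
\]
By optimality,
\[
0\ge\ip{\tilde{\bm v}-\bm v(t_1)}{\bm p(t_1)}\ge y(t_1)\big(\tfrac34\theta-e^{-J/N}\big)-\zeta .
\]
Therefore $e^{-J/N}\ge\frac34\theta-16N\theta^2\ge\theta/2$, and $J+\zeta\le N\ln(2/\theta)+\zeta\le1/\theta$.
\end{proof}

\paragraph*{Periods with few crossings}
Set
\begin{equation}\label{eq:par}
\delta=\theta^9,\qquad\sigma=\delta^{d+1},\qquad\beta=\sigma^3,\qquad\tau=\sigma^7=\theta^K .
\end{equation}
For $m\in[N]$ and $S\subseteq[m-1]$, let $A(\theta,m,S)$ be the closed set of times at which
\[
p_m\ge\theta,\qquad p_j\le\tau\ \ (j>m),\qquad v_k-v_{k+1}\ge\theta\ \ (k\in S),\qquad v_k-v_{k+1}\le\tau\ \ (k\in[m-1]\setminus S).
\]

\begin{lemma}\label{lem:window}
Assume $\gamma\le\sigma$. If $t_1\le t_2$ both lie in $A(\theta,m,S)$ and $\int_{t_1}^{t_2}\sum_{k\in S}R_k\,dt\le\beta$, then $\gamma(t_2-t_1)\le2\delta\beta$.
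\end{lemma}
\begin{proof}
The cuts in $S$ divide $[N]$ into blocks, the last of which contains $m,\dots,N$. Let $\bar v_j$ be the largest entry of $\bm v(t_2)$ in the block of $j$. Then $0\le\bar v_j-v_j(t_2)\le N\tau$ for $j\le m$. It follows that $0\le\ip{\bar{\bm v}-\bm v(t_2)}{\bm p(t)}\le2N\tau$ for $t=t_1$ and for $t=t_2$. By \eqref{eq:delete},
\begin{equation}\label{eq:w1}
\gamma(t_2-t_1)\le\ip{\bar{\bm v}}{\bm p(t_2)-\bm p(t_1)}+2N\tau .
\end{equation}

\emph{Step 1: the costate inside the period.} Let $E_1$ be the set of pairs in different blocks, so that $\int_{t_1}^{t_2}Q[E_1]\,dt\le\beta$. Put $\bm e(t)=\bar{\bm v}-\bm v(t)$ for $t\in[t_1,t_2]$. From any state, the chain changes block before $t_2$ with probability at most $\beta$. Hence $e_j\ge-\beta$ for all $j$, and $e_j\le N\tau+\beta$ outside the last block. Since $\ip{\bm v}{\bm p}$ is constant,
\[
\ip{\bm e(t)}{\bm p(t)}=\ip{\bar{\bm v}}{\bm p(t)-\bm p(t_2)}+\ip{\bar{\bm v}-\bm v(t_2)}{\bm p(t_2)}\le\beta+2N\tau\le2\beta .
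\]
Thus $p_je_j\le3\beta$ for every $j$.

At time $t$, call $j$ \emph{heavy} if $p_j\ge\sigma$, and call $i$ \emph{poor} if $e_i>\sigma$. Heavy states have $e_j\le3\sigma^2\le\sigma/2$. Poor states lie in the last block. Let $E_2=E_2(t)$ be the set of pairs $(i,j)$ with $i$ poor and $j$ heavy. Then
\begin{equation}\label{eq:w2}
p_j(e_i-e_j)\le2\sigma\quad\text{if }(i,j)\notin E_2,\qquad p_j(e_i-e_j)\le2\quad\text{always}.
\end{equation}

\emph{Step 2: heavy states rarely jump to poor states.} Use \eqref{eq:ito} with the convex function $\phi(z)=\max\{\bar v_N-\sigma/2-z,0\}^2$. All terms on the right are nonnegative. Both $\phi$ and $\phi'$ vanish at the costate of a heavy state, while $\phi\ge\sigma^2/4$ at that of a poor state. So the right side is at least $\sigma^3Q[E_2]/4$. At time $t_2$ only the states $j>m$ contribute to $\sum_jp_j\phi(v_j)$, which is therefore at most $N\tau$. We obtain
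\begin{equation}\label{eq:w3}
\int_{t_1}^{t_2}Q[E_2]\,dt\le4N\tau/\sigma^3=4N\sigma\beta .
\end{equation}

\emph{Step 3: each crossing gains little.} Fix $t$, and let $E=E_1\cup E_2$ and $a_{ij}=p_j(v_i-v_j)$. For pairs outside $E$ we have $a_{ij}=-p_j(e_i-e_j)\ge-2\sigma$. So \eqref{eq:insert} gives
\[
\sum_Ea_{ij}Q'_{ij}\le\gamma+2N\sigma<\delta^d\qquad\text{for all }Q'\in\Q .
\]
By Lemma~\ref{lem:err}, $\sum_Ea_{ij}Q_{ij}\le\delta Q[E]$. Together with \eqref{eq:w2}, this yields
\[
\frac d{dt}\ip{\bar{\bm v}}{\bm p}=\sum_EQ_{ij}p_j(\bar v_i-\bar v_j)=\sum_EQ_{ij}\big(a_{ij}+p_j(e_i-e_j)\big)\le(\delta+2\sigma)Q[E_1]+3Q[E_2].
\]
Integrating and using \eqref{eq:w1} and \eqref{eq:w3}, we find
$\gamma(t_2-t_1)\le(\delta+2\sigma+12N\sigma)\beta+2N\tau\le2\delta\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
We first bound the measure $|A|$ of $A=A(\theta,m,S)$, assuming $\gamma\le\sigma$. Divide $[0,T]$ into at most $2\theta^{-6}$ closed intervals on each of which $\Sigma$ grows by at most $\theta^6$. Discard those that miss $A$, and truncate the others at their last point in $A$. By Lemma~\ref{lem:budget}, the integral of $\sum_{k\in S}R_k$ over each remaining interval is at most $N/\theta$. Divide that interval into at most $2N/(\theta\beta)$ pieces with integral at most $\beta$. By Lemma~\ref{lem:window}, the part of $A$ in each piece has diameter at most $2\delta\beta/\gamma$. Hence
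\[
\gamma|A|\le2\theta^{-6}\cdot\frac{2N}{\theta\beta}\cdot2\delta\beta=8N\theta^2 .
\]

Now put $\theta_0=\gamma^c$ and $\theta_{\ell+1}=\theta_\ell^K$, so that $\theta_{2N}=\gamma$. For each $\ell<2N$, the choice $\theta=\theta_\ell$ satisfies $\gamma\le\tau\le\sigma$. At any time, the $N$ probabilities and the $N-1$ gaps $v_k-v_{k+1}$ must miss one of the $2N$ disjoint intervals $(\theta_{\ell+1},\theta_\ell)$. Also $p_1\ge1/N\ge\theta_0$. So the sets $A(\theta_\ell,m,S)$ cover $[0,T]$. There are at most $N^22^N$ of them, and therefore $\gamma T\le8N^32^N\theta_0^2\le\theta_0$.
\end{proof}

\section{A System with Slow Convergence}\label{sec:slow}
We prove Theorem~\ref{thm:slow}. Single out three levels $g,e,f$, and take the rates
\[
w_{ge}=2,\qquad w_{eg}=1,\qquad w_{xy}=1\quad\text{for all }x,y\in\{e,f\}.
\]
All other rates vanish, so $N-3$ levels are idle. Let $p^*_k=2^{-k}$ for $k<N$, and let $p^*_N=p^*_{N-1}$.

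\paragraph*{The flow across a cut}
Let $\bm p$ be sorted, with eigenvectors $\psi_j$. Let $P_k$ project onto the first $k$ of them, and put $s_k=p_1+\dots+p_k$. Write $a_x=(P_k)_{xx}$, $a'_x=(P_{k-1})_{xx}$ and $Y_k=a_e+a_f$. By Lemma~\ref{lem:red},
\[
\dot s_k=\tr(P_k\D(\rho))=\sum_{x,y}w_{xy}\big[a_x((I-P_k)\rho)_{yy}-(1-a_x)(P_k\rho)_{yy}\big].
\]
Use $(I-P_k)\rho\le p_{k+1}(I-P_k)$ and $P_k\rho\ge p_kP_k+(p_{k-1}-p_k)P_{k-1}$. After dropping some nonpositive terms,
\begin{equation}\label{eq:flow}
\dot s_k\le a_g(1-a_e)(2p_{k+1}-p_k)-(p_k-p_{k+1})Y_k(2-Y_k)-(p_{k-1}-p_k)a'_g(1-a_e).
\end{equation}
The last term is absent when $k=1$.

\paragraph*{The value}
We claim that the convex hull of the permutations of $\bm p^*$ is invariant under every $Q\in\Q$. By linearity and symmetry, it suffices to check $\dot s_k\le0$ at $\bm p=\bm p^*$ for every $k$ and every eigenbasis. For $k\le N-2$ this follows from \eqref{eq:flow}. For $k=N-1$, let $z_x=|\langle x|\psi_N\rangle|^2$ and let $a$ be the diagonal of $P_{N-2}$. Then $\rho_{yy}\ge p^*_N(1+a_y)$ and $a_g+a_e+a_f\ge1$, so
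\[
\dot p_N=\sum_{x,y}w_{xy}(z_x\rho_{yy}-p^*_Nz_y)\ge p^*_N\big(z_g+z_e(a_g+a_e+a_f-1)\big)\ge0 .
\]
The uniform vector lies in this hull. Thus the deficits $\xi_k=1-2^{-k}-s_k$, for $0\le k<N$, stay nonnegative, and $V_\infty\le1/2$.

For the converse, take any $j\ge3$ entries of $\bm p$, with total mass $M$, and any $\eta>0$. We claim that one of them can be raised to at least $M/2-\eta$ while the other $N-j$ entries stay idle. For $j=3$, let them relax on $g,e,f$ toward the ratio $2:1:1$. For $j>3$, set one entry $x$ aside, and by induction raise another to at least $(M-x-\eta)/2$. Place these two on $g$ and $e$, and a third on $f$. While $x\le M/2-\eta$, we get $\dot x\ge M-2x-\eta\ge\eta$. A short wait raises $x$ by $\Omega(\eta^2)$, and repetition proves the claim. Taking $j=N$ gives $V_\infty=1/2$.

\paragraph*{The duration}
Suppose that $\xi_1(T)\le\epsilon$. Put $\Delta=2^{-N}$, $\eta_k=2^k\epsilon$ and $G_k=\{t\le T:\xi_k(t)<\eta_k\}$. For $1\le k\le N-2$ we have $\eta_k\le\Delta/12\le\xi_k(0)$, and
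\[
2p_{k+1}-p_k\le3\xi_k-2\xi_{k+1},\qquad p_k-p_{k+1}\ge2^{-k-1}-2\xi_k .
\]
In particular $p_k-p_{k+1}\ge\Delta$ on $G_k$. Let $b_k=a_g(1-a_e)$ if $Y_k\le1/2$, let $b_k=0$ otherwise, and let $b_0=0$. We claim that on $G_k$,
\begin{equation}\label{eq:nest}
\dot\xi_k\ge-3\eta_kb_k\mathbf 1_{G_{k+1}}+\tfrac\Delta4b_{k-1}\mathbf 1_{G_{k-1}} .
\end{equation}
If $Y_k\le1/2$, the first term of \eqref{eq:flow} is at most $3\eta_kb_k\mathbf 1_{G_{k+1}}$. If $Y_k>1/2$, it is at most $\frac\Delta4(1-a_e)\le\frac\Delta2Y_k(2-Y_k)$, and half of the second term absorbs it. Next suppose that $t\in G_{k-1}$ and $b_{k-1}>0$. Then $Y_k\le Y_{k-1}+1\le3/2$. The other half of the second term and the third term together have modulus at least $\frac\Delta4a_e+\Delta a'_g(1-a_e)\ge\frac\Delta4b_{k-1}$. This proves \eqref{eq:nest}.

Let $I_k=\int_{G_k\cap G_{k+1}}b_k\,dt$. The function $\min\{\xi_k,\eta_k\}$ starts at $\eta_k$ and has derivative $\dot\xi_k\mathbf 1_{G_k}$ almost everywhere. Integrating \eqref{eq:nest} gives $I_1\ge1/6$ for $k=1$. For $2\le k\le N-2$ it gives $I_{k-1}\le(12\eta_k/\Delta)I_k\le3\cdot4^N\epsilon I_k$. Since $I_{N-2}\le T$, Theorem~\ref{thm:slow} follows.\qed

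\section{Hardness of Global Optimization}\label{sec:hard}
\subsection{Growing dimension}
\begin{proof}[Proof of Theorem~\ref{thm:np}]
Take a graph with $n$ vertices, adjacency matrix $A$ and clique number $\omega\ge2$. The Motzkin--Straus theorem \cite{MS} says that the maximum of $\bm a^{\mathsf T}A\bm a$ over probability vectors is $1-1/\omega$. It is attained by the uniform distribution on a largest clique.

Use $n$ vertex levels, $n$ buffer levels and $M=32n^4$ reservoir levels. Give every level exactly $n$ outgoing rates equal to one. A vertex jumps to its neighbors and to enough buffer levels to make up the count. A buffer level jumps to $n$ reservoir levels. A reservoir level jumps to all vertices. If a probability vector $\bm a$ gives masses $x,y,z$ to the three kinds of level, then
\[
\bm a^{\mathsf T}w\bm a\le x^2(1-1/\omega)+xy+yz+zx\le x^2(1-1/\omega)+\tfrac12(1-x^2)\le1-1/\omega .
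\]
Write $\rho=p_1|\psi_1\rangle\langle\psi_1|+\rho'$ and $a_i=|\langle i|\psi_1\rangle|^2$. Then
\[
\dot p_1=p_1\bm a^{\mathsf T}w\bm a+\sum_{i,j}w_{ij}a_i\rho'_{jj}-np_1\le1-(n+1/\omega)p_1 .
\]
Hence $V_\infty\le1/(n+1/\omega)$.

Conversely, choose a basis $U$ that contains all reservoir levels and whose first vector is the uniform superposition over a largest clique. Average $Q(U)$ over the permutations of the last $N-1$ indices. Under this constant strategy, $\dot p_1\ge M/(N-1)-(n+1/\omega)p_1$. So $V_\infty\ge1/(n+1/\omega)-2/M$. The numbers $1/(n+1/\omega)$ for different $\omega\le n$ are at least $1/(4n^4)=8/M$ apart. An estimate within $1/N<1/M$ therefore determines $\omega$.
\end{proof}

\subsection{A single control field}
We prove Theorem~\ref{thm:undec}. A probabilistic automaton has a rational initial distribution $\nu$, a rational stochastic matrix for each letter, and a set $F$ of accepting states. Let $\chi(z)$ be its probability of accepting the word $z$. Blondel and Canterini \cite{BC} proved that, for two letters and some fixed number of states, it is undecidable whether $\chi(z)$ exceeds a given rational threshold for some $z$. Adding two absorbing states makes the threshold $1/2$. Let $[n]$ be the resulting state set.

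\paragraph*{Amplification}
This step follows \cite{GO}. Take the states $(\pm,j)$ with $j\in[n]\cup\{\bot\}$, and two absorbing states $\mathsf{acc},\mathsf{rej}$. Start from $(+,\bot)$ or $(-,\bot)$ with equal probability. The two original letters act on $j$ and fix $\bot$. There are two new letters.
\begin{itemize}
\item The letter $\#$ resamples $j$ from $\nu$ in the states $(+,j)$ with $j\in F$ and $(-,j)$ with $j\in[n]\setminus F$. In the other signed states it sets $j=\bot$.
\item The letter $\$$ sends $(+,j)$ to $\mathsf{acc}$ and $(-,j)$ to $\mathsf{rej}$ if $j\in[n]$. If $j=\bot$, it resamples $j$ from $\nu$.
\end{itemize}
The \emph{winning} states are $\mathsf{acc}$ and all $(-,j)$. Suppose that the $\#$-terminated words between two consecutive $\$$ signs are $z_1,\dots,z_k$. In this round, a run with sign $+$ is absorbed with probability $\prod_l\chi(z_l)$. A run with sign $-$ is absorbed with probability $\prod_l(1-\chi(z_l))$.

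If $\chi\le1/2$ everywhere, every word therefore wins with probability at most $1/2$. Suppose instead that $\chi(z)>1/2$. Use one $\$$ followed by $2^k$ copies of $(z\#)^k\$$. Since $(2\chi(z))^k\to\infty$ and $(2-2\chi(z))^k\to0$, the winning probability tends to $1$. Denote the four transition matrices by $M_1,\dots,M_4$.

\paragraph*{Construction}
The Hilbert space is $\mathbb C^7\otimes\mathbb C^{2n+4}$. The first factor has levels $0,\dots,6$, and the second holds the automaton. Let $P$ project onto levels $5$ and $6$ of the first factor. There are two kinds of jump:
\begin{itemize}
\item \emph{letter jumps} $|a,y\rangle\to|0,y'\rangle$ with rate $(M_a)_{y'y}$, for $1\le a\le4$;
\item \emph{resets} $|a,y\rangle\to|a',\mathsf{rej}\rangle$ with rate $1/7$, for $a\in\{5,6\}$ and all $a'$.
\end{itemize}
The resets contribute $\tr(P\rho)\varsigma-\frac12\{P,\rho\}$ to $\D(\rho)$, where $\varsigma=\frac I7\otimes|\mathsf{rej}\rangle\langle\mathsf{rej}|$. Let $\rho_0$ be $|0\rangle\langle0|$ tensored with the starting distribution, and let $\Ob$ project onto the winning states.

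Let $\mu=\mu_0\otimes I$, where $e^{-i\mu_0}$ is the cyclic shift and $\mu_0$ has eigenvalues $2\pi k/7$ for $0\le k\le6$. Put $\eta=10^{-4}$. Appendix~\ref{app:lie} gives $H_0=PH_0P$ with $\|H_0\|\le\eta$ such that $(H_0,\mu)$ is controllable. Only $\D$ depends on the automaton.

\paragraph*{Completeness}
A short pulse of area $a$ moves level $0$ to level $a$. A long wait then applies $M_a$ once and returns to level $0$, with arbitrarily small error. The drift vanishes on these levels. So every word can be implemented, and $V_\infty=1$ if $\chi(z)>1/2$ for some $z$.

\paragraph*{Soundness}
Assume that $\chi\le1/2$, and fix any control on $[0,T]$. Let $\Phi_{t,s}$ be the propagator of \eqref{eq:L} with the term $\tr(P\rho)\varsigma$ removed. Let $\Phi^0_{t,s}$ be the same propagator with $H_0=0$. We first show that, for every state $\rho$ and all $s\le t$,
\begin{equation}\label{eq:close}
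\|\Phi_{t,s}\rho-\Phi^0_{t,s}\rho\|_1\le2\eta .
\end{equation}
It suffices to treat pure $\rho$. Expanding in letter jumps gives $\Phi_{t,s}\rho=\int\psi_\omega\psi_\omega^\dagger\,d\omega$, where $\omega$ records the jump times and labels. The vector $\psi_\omega$ is multiplied by $L$ at a jump $L$. Between jumps its generator is $-i(H_0+u\mu)-\frac12P-\frac12\sum L^\dagger L$, with the sum over letter jumps. Define $\psi^0$ in the same way from $\Phi^0$, put $\varphi=\psi-\psi^0$, and take norms in $L^2(d\omega)$. The norm lost through $\sum L^\dagger L$ is returned exactly by the new records. Hence $\frac d{dt}\|\psi^0\|^2=-\|P\psi^0\|^2$, and
\[
\frac d{dt}\|\varphi\|^2\le-\|P\varphi\|^2+2\eta\|P\varphi\|\,\|P\psi^0\|\le\eta^2\|P\psi^0\|^2 .
\]
So $\|\varphi\|\le\eta$ at all times, which implies \eqref{eq:close}.

For $\Phi^0$, the generator between jumps acts only on the first factor, because the columns of each $M_a$ sum to one. The jumps for letter $a$ together map $B\otimes\diag(\bm y)$ to $B_{aa}|0\rangle\langle0|\otimes\diag(M_a\bm y)$. Thus $\Phi^0$ applies a random word to the automaton, with weights of total mass at most one that do not depend on $\bm y$. Moreover, the marginal on the first factor evolves by a positive map of its own, and any such marginal is at most $I$. With $\kappa(s)=\tr\Phi^0_{T,s}\varsigma$, we conclude that
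\begin{equation}\label{eq:blind}
\tr(\Ob\Phi^0_{T,0}\rho_0)\le\tfrac12,\qquad\tr(\Ob\Phi^0_{T,s}\varsigma)=0,\qquad\tr\Phi^0_{T,s}\rho\le7\kappa(s)\ \text{ for every state }\rho .
\end{equation}

Errors could still build up over many resets, so we count only the recent ones. Let $s_0$ be the last time with $\kappa(s_0)\le\sqrt\eta$, or $s_0=0$ if there is none. By Duhamel's principle,
\[
\rho(T)=\Phi_{T,s_0}\rho(s_0)+\int_{s_0}^T\tr(P\rho(s))\,\Phi_{T,s}\varsigma\,ds .
\]
By \eqref{eq:close} and \eqref{eq:blind}, the first term contributes at most $\max\{\frac12,7\sqrt\eta\}+2\eta$ to the objective. For $s>s_0$ we have $\tr\Phi_{T,s}\varsigma\ge\sqrt\eta-2\eta\ge\sqrt\eta/2$. Taking traces gives $\int_{s_0}^T\tr(P\rho(s))\,ds\le2/\sqrt\eta$. So the integral contributes at most $4\sqrt\eta$. In total, $\tr(\Ob\rho(T))\le\frac12+2\eta+4\sqrt\eta<\frac35$. This proves Theorem~\ref{thm:undec}.\qed

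\section{Proof of Main Theorem}\label{sec:main}
Once the duration is bounded, dynamic programming over spectra is enough. Algorithm~\ref{alg:main} gives the procedure.

\begin{algorithm}[h]
\caption{Global optimization under complete control}\label{alg:main}
\begin{algorithmic}[1]
\State Set $T=\lceil(4C/\epsilon)^{1/c_N}\rceil$ and $h=1/\lceil a_NT/\epsilon\rceil$, where $a_N$ is a large computable constant.
\State Fix an $h$-net $\mathcal N$ of the unitary group. Let $\Gamma$ be the set of probability vectors with entries in $h^2\mathbb Z$.
\State Let $\mathcal R_0$ consist of the orderings of the spectrum of $\rho_0$, rounded to $\Gamma$.
\For{$l=1,\dots,T/h$}
\State Let $\mathcal R_l$ consist of the vectors $(I+hQ(U))\bm p$, rounded to $\Gamma$, for $\bm p\in\mathcal R_{l-1}$ and $U\in\mathcal N$.
\State Store one predecessor $(\bm p,U)$ for each element of $\mathcal R_l$.
\EndFor
\State Output the largest $\ip{\bm o}{\bm p}$ over all $l$, all $\bm p\in\mathcal R_l$ and all orderings $\bm o$.
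\State Convert a maximizing path into pulses as in Lemma~\ref{lem:red}.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c_N=c$ from Theorem~\ref{thm:time}, and suppose that $\gamma^c\le1/\Lambda$. Using a $(\gamma/2)$-optimal strategy at price $\gamma$ shows that $W(\gamma/2)-W(\gamma)\le(\gamma/2)^c$. By Lemma~\ref{lem:red}, $W(\gamma)\le V_{1/\gamma}$, and $W(\gamma)\to V_\infty$ as $\gamma\to0$. Summing over repeated halvings gives
\[
V_\infty-V_{1/\gamma}\le\frac{\gamma^c}{2^c-1}\le\frac2c\,\gamma^c .
\]
This covers all $T$ with $T^c\ge\Lambda$. For smaller $T$ we have $V_\infty-V_T\le1\le\Lambda T^{-c}$. So the first assertion holds with $C=\max\{\Lambda,2/c\}$. The bound in terms of height follows from Lemma~\ref{lem:err}, and it keeps its form when the rescaling of time is undone.

In Algorithm~\ref{alg:main}, the choice of $T$ gives $V_\infty-V_T\le\epsilon/4$. By the proof of Lemma~\ref{lem:red}, the best product of at most $T/h$ matrices $I+hQ(U)$ has payoff within $O(hT)$ of $V_T$. The net, the rounding and the conversion into pulses each add an error $O_N(h^2)$ per step. Stochastic matrices and quantum channels do not enlarge earlier errors. Diagonalizing $\rho_0$ and $\Ob$ with residual $h$ adds $O_N(h)$. All these errors total $O_N(hT)$, which is at most $\epsilon/2$ for large $a_N$. Finally, $|\mathcal N|$, $|\Gamma|$ and $T/h$ are all at most $h^{-O_N(1)}=(2q/\epsilon)^{O_N(1)}$.
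\end{proof}

The constant $C$ does not depend on the observable, so the theorem also describes reachable states.

\begin{corollary}\label{cor:mix}
Under complete control, every state that is reachable at any time lies within trace distance $CT^{-c_N}$ of the closed convex hull $\mathcal K_T$ of the states reachable by time $T$.
\end{corollary}
\begin{proof}
For reachable $\rho$, the minimax theorem gives
\[
\min_{\rho'\in\mathcal K_T}\ \max_{0\le\Ob\le I}\tr\big(\Ob(\rho-\rho')\big)=\max_{0\le\Ob\le I}\big(\tr(\Ob\rho)-V_T\big)\le CT^{-c_N}.\qedhere
\]
\end{proof}

\appendix
\section{A Drift That Gives Controllability}\label{app:lie}
We use the standard separation of transition frequencies \cite{Alt}. Let $\mathcal S$ be the range of $P$. The entry $(\mu_0)_{56}$ is a nonzero multiple of $\sum_{k=0}^6ke^{\pm2\pi ik/7}\ne0$, so $P\mu P$ is not scalar on $\mathcal S$. In a generic orthonormal basis $\phi_1,\phi_2,\dots$ of $\mathcal S$, all its off-diagonal entries are therefore nonzero. Set
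\[
H_0=\eta\sum_j3^{-j}|\phi_j\rangle\langle\phi_j| ,
\]
and let $\mathfrak l$ be the Lie algebra generated by $iH_0$ and $i\mu$.

The numbers $3^{-j}-3^{-k}$ with $j<k$ are distinct, and none is a power of $3$. Polynomials in $\mathrm{ad}_{iH_0}^2$ therefore isolate the part of $i\mu$ that couples any given $\phi_j$ and $\phi_k$. These parts and their brackets with $iH_0$ generate $\su(\mathcal S)$.

Now suppose that $\su(\mathcal S')\subseteq\mathfrak l$ for a subspace $\mathcal S'$ of dimension at least $3$. Let $B:\mathcal S'\to\mathcal S'^\perp$ be the off-diagonal block of $i\mu$. Under $\su(\mathcal S')$, the off-diagonal blocks form copies of the defining representation. The diagonal blocks form adjoint and trivial representations. So the off-diagonal part of $i\mu$ lies in $\mathfrak l$.

Bracketing it with $X\in\su(\mathcal S')$ replaces $B$ by $BX$. Products of such $X$ span all complex matrices on $\mathcal S'$ over the reals. Hence $\mathfrak l$ contains every off-diagonal block between $\mathcal S'$ and $B\mathcal S'$, and these generate $\su(\mathcal S'+\mu\mathcal S')$. Iterating from $\mathcal S$, we reach a $\mu$-invariant subspace that contains $\mathcal S$. It is invariant under the cyclic shift, so it is the whole space. Thus $\su(N)\subseteq\mathfrak l$.

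\end{document}
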